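# Release Limits for Privacy-aware Synthesizing: The Privacy Test Can Be the Leak

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourced claims can be shared by sampling from their kernel density estimate. PrisCrowd [Huai *et al.*, 2019] adds a privacy test to every sample, on the grounds that sampling alone protects too little. We ask how many samples can be released before one user's claim is exposed to an outsider, who knows the distribution of the other $n$ claims but not their values. We consider a Gaussian kernel, equal weights, independent claims uniform on an interval with $\kappa=n^\beta$ claims per bandwidth ($0<\beta<1$), a target in the central part of the interval, and a fixed privacy level. Without the test, the answer is $\exp(\Theta(\kappa^2))$ for $\beta\le 1/2$ and $\exp(\Theta(n\ln n))$ for $\beta>1/2$. With the test at fixed parameters, it drops to $\exp(\Theta(\kappa^{2/3}))$. At parameters that give a much stronger guarantee per sample, it is at most polynomial in $n$. A smooth version of the test has a comparable per-sample guarantee and avoids this loss. The main tool is a result on noiseless privacy: the first $r$ power sums of the claims can be published exactly for $r$ up to a constant fraction of $n$.

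## 1 Introduction

A data collector who holds claims from many users, such as patients' reports on a drug, often wants to publish synthetic claims in their place. A simple way is to pick a user at random, perturb that user's claim with a kernel, and repeat. This is sampling from a kernel density estimate (KDE). PrisCrowd [Huai *et al.*, 2019] weights the users by reliability and applies the test of [Bindschaedler *et al.*, 2017] to each candidate. A candidate is published only if enough users would have produced it with about the same likelihood.

The privacy proofs for this test concern a single candidate, whereas the collector publishes some number $m$ of them. Against an adversary who knows every claim but one, the guarantee cannot extend to all $m$, since two different output densities are eventually told apart. The public, however, is usually much less informed. One may hope that the guarantee extends a long way against an *outsider*, who knows only the distribution of the other claims, and that the test adds to the protection given by sampling.

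We determine how far the guarantee extends in a basic example: independent uniform claims on an interval, a Gaussian kernel, equal weights, and a target away from the endpoints. In this example the test does harm. Untested Gaussian samples reveal little beyond finitely many moments of the claims, and we prove that a random crowd hides a user from a number of exact moments proportional to its size. The test, in contrast, sorts users into likelihood ranges with sharp boundaries. Each user therefore leaves jumps in the output density, at known distances from that user's claim. An outsider can look for one such jump without knowing any other claim.

For this example, with $\kappa=n^\beta$ claims per bandwidth and fixed parameters, our bounds on the release size match up to constants in the exponent, both with and without the test. The attack also covers weights learned from the data, provided that their ratio is bounded. The guarantee for untested sampling also covers any claim density that is bounded below near the target. Finally, we give a smooth test that removes the loss.

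## 2 Problem Setting

We consider one object, a trusted collector, and users $0,1,\dots,n$ with real claims $x_0,\dots,x_n$. User $0$ is the *target* and the others form the *crowd*. The crowd's claims are drawn independently from a density $p$. The adversary knows $p$ and the parameters of the mechanism, and sees the release.

**Problem formulation.** The collector publishes $m$ synthetic claims. Our goal is to find the smallest $m$ at which the release distinguishes two possible values of $x_0$ by more than a given privacy level allows.

## 3 Preliminary

Two laws $P,P'$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon P'(E)+\delta$ and $P'(E)\le e^\epsilon P(E)+\delta$ for every event $E$.

**Definition 1** (Noiseless privacy, after [Duan, 2009; Bhaskar *et al.*, 2011])**.** A release is *$(\epsilon,\delta)$-private at $(x,x')$* if its laws under $x_0=x$ and under $x_0=x'$ are $(\epsilon,\delta)$-close. The laws include the randomness of the crowd.

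Differential privacy (DP) [Dwork *et al.*, 2006a; 2006b] requires the same closeness for every fixed crowd. It implies Definition 1 by averaging, so each of our attacks also rules out DP.

The bandwidth is fixed in advance and serves as the unit of length. The kernel is thus the standard normal density $\varphi$. Given positive weights $c_s$ that sum to one, the KDE is $f(y)=\sum_{s=0}^n c_s\varphi(y-x_s)$. **Weights are equal unless stated otherwise.**

The test has parameters $k\ge1$, $\gamma>1$ and $0<\epsilon_0\le1$. The letter $C$ denotes a large constant that depends at most on $\gamma$ and may change between occurrences. When $\kappa$ is the expected number of claims per unit length, or a lower bound on it, we write

$$\sigma=\frac{\kappa\,\epsilon^2}{\ln(1/\delta)}.$$

The matching bounds are proved for the following example.

**Assumption 1.** The density $p$ is uniform on $[-W,W]$ with $W\ge4$, and $\kappa=n/(2W)$. The privacy level satisfies $0<\epsilon\le1$ and $0<\delta\le(\epsilon/100)^2$. Moreover, $\sigma\ge C_0$ for a sufficiently large constant $C_0=C_0(\gamma)$.

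**Definition 2** (Breaking size)**.** Under Assumption 1, the *breaking size* $m^*$ of a sampler is the least $m\ge1$ for which the release of $m$ claims fails to be $(\epsilon,\delta)$-private at some pair $x,x'\in[-W/4,W/4]$.

Several bounds involve the quantity

$$\Lambda=\sigma\bar w\ln(2\sigma/\bar w),\qquad \bar w=\min\{W,\sigma\}.$$

## 4 Methodology

### 4.1 Overview

We compare three samplers. In one *trial*, each of them picks a user $s$ with probability $c_s$, draws a candidate $y\sim N(x_s,1)$, and accepts or rejects it. Trials are repeated until $m$ candidates have been accepted. Let $q(y)\,dy$ be the probability that a trial produces an accepted candidate in $dy$. Given the claims, the release consists of $m$ independent draws from $q/\int q$.

To prove privacy, we approximate $q$ from a summary of the claims that hides the target. To refute privacy, we find a feature of $q$ that the target controls and that can be estimated from samples.

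### 4.2 Moment-based Data Representation

The **Plain** sampler accepts every candidate, so $q=f$. The contribution to $f$ of the claims in a window of radius $w$ is determined, up to a very small error, by their first $r$ power sums once $r\gg w^2$. We therefore need to know how many power sums a crowd can hide a user from. The argument has two steps.

• **Absorbing one claim.** Place the target at $0$ and take a small random block of other claims. Let $Q$ be a polynomial whose roots are these points. Subtracting a constant from $Q$ moves all its roots but preserves every power sum of order below its degree. With a random constant, the root at $0$ becomes an ordinary random point. The Jacobian of this operation is an explicit product over the critical values of $Q$. We keep this product bounded, uniformly in $r$, by choosing a block that is slightly denser near the target.

• **Amplification.** A block of $O(r)$ claims absorbs the target with constant probability. A large crowd contains many independent blocks, and together they mask the target by binomial noise.

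### 4.3 Privacy Test-based Samplers

Put $pt(j)=\Pr\{k+\mathrm{Lap}(1/\epsilon_0)\le j\}$.

**The Test in PrisCrowd.** We read the likelihood that $x_s$ generates $y$ as the density $\varphi(y-x_s)$. The test counts the users whose likelihoods lie between the same two consecutive powers of $\gamma$ as the seed's likelihood. If the count is $j$, it accepts with probability $pt(j)$.

Let $\rho_0=0$, and let $\rho_1<\rho_2<\cdots$ be the positive numbers at which $\varphi$ is an integer power of $\gamma$. Then $\rho_{a+1}^2-\rho_a^2=2\ln\gamma$ for $a\ge1$. Define the *shells*

$$\mathcal S_a(y)=\{t:\rho_a\le|y-t|<\rho_{a+1}\},$$

and let $N_a(y)$ be the number of claims in $\mathcal S_a(y)$. The **PrisCrowd** sampler has

$$q(y)=\sum_{a\ge0}pt(N_a(y))\sum_{s:\,x_s\in\mathcal S_a(y)}c_s\varphi(y-x_s).\tag{1}$$

When $y$ crosses $x_0+\rho_a$, the target changes shell and $q$ jumps. A shell at radius $\rho$ holds about $\kappa/\rho$ claims, so for small $k$ the jump has size roughly $\exp(-\Theta(\rho^2+\epsilon_0\kappa/\rho))$. The best radius is about $(\epsilon_0\kappa)^{1/3}$, which explains the exponent $2/3$ below.

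**A Smooth Test.** The **Smooth** sampler replaces the shell count by $D(y)=\sum_s e^{-(y-x_s)^2/2}$, so that

$$q(y)=f(y)\,pt(D(y)).\tag{2}$$

For both tests, $\tfrac12e^{-\epsilon_0k}=pt(0)\le\int q\le1$.

### 4.4 Theoretical Analysis

**Privacy Analysis without the Test.** We begin with the exact release of the power sums $\big(\sum_{s=0}^n x_s^j\big)_{j=1}^r$.

**Theorem 1.** There is an absolute constant $C_*$ such that the following hold for every integer $r\ge1$.

(a) Let $0<\epsilon\le1$ and $0<\delta\le1/2$. Let $p$ be any density with $np\ge\kappa$ within distance $w$ of $x$ and of $x'$. If $r\le\sigma w/C_*$, then the first $r$ power sums are $(\epsilon,\delta)$-private at $(x,x')$.

(b) Under Assumption 1, if $r\ge C_*\sigma W$, then they fail to be $(\epsilon,\delta)$-private at some pair in $[-W/4,W/4]$.

Under Assumption 1, the number of power sums that can be published thus has order $n\epsilon^2/\ln(1/\delta)$. The next theorem turns this into a release size.

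**Theorem 2.** Consider the Plain sampler.

(a) Let $p,\kappa,w,\epsilon,\delta$ be as in Theorem 1(a), with $1\le w\le\sigma/C$. The release is $(\epsilon,\delta)$-private at $(x,x')$ whenever $m\le\delta\exp\big(\sigma w\ln(\sigma/w)/C\big)$.

(b) Under Assumption 1,
$$\Lambda/C-\ln(1/\delta)\ \le\ \ln m^*\ \le\ C(\Lambda+\ln n).$$

**Privacy Analysis with the Test.** The attack in the next theorem only compares the numbers of released claims in two adjacent intervals.

**Theorem 3.** Consider the PrisCrowd sampler under Assumption 1, and let $x\in[-W/4,W/4]$. There is a decision rule that says "present" with probability at least $0.9$ when $x_0=x$, and with probability at most $0.1$ when $x_0$ is uniform on $[-W/4,W/4]$. The number $m$ of released claims that it needs is bounded as follows.

(a) For any weights fixed in advance, with minimum $c_{\min}$,
$$\ln m\le C\Big((\epsilon_0\kappa)^{2/3}+\epsilon_0k+\ln\frac1{\epsilon_0c_{\min}}\Big).$$

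(b) For any weights computed from the data that always satisfy $\max_sc_s/\min_sc_s\le\Gamma$, we have $\ln m\le C'(\kappa^{2/3}+\ln n)$, provided that $\kappa\ge C'$. Here $C'$ depends on $k,\gamma,\epsilon_0$ and $\Gamma$.

In both cases $m^*\le m$.

For equal weights, the exponent $2/3$ cannot be improved.

**Theorem 4.** Under Assumption 1, if $\kappa^{2/3}\ge C\ln(n/\delta)$, then the PrisCrowd sampler satisfies
$$\ln m^*\ \ge\ \min\{\Lambda,(\epsilon_0\kappa)^{2/3}\}/C-2\epsilon_0k-\ln(C/\delta).$$

**Privacy Analysis of the Smooth Test.** The loss above is avoidable.

**Theorem 5.** Consider the Smooth sampler.

(a) Let $q,q'$ come from any two datasets that differ in one claim, and let $1\le t\le k-1$. For every Borel set $Y\subseteq\mathbb R$,
$$\int_Yq\ \le\ e^{\epsilon_0}\Big(1+\frac1t\Big)\int_Yq'+\frac12e^{-\epsilon_0(k-t-1)}.$$

(b) Under Assumption 1, $\ln m^*\ge\Lambda/C-\epsilon_0k-\ln(Cn/\delta)$.

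**Remark 1.** Theorem 5(a) has the form of the single-trial guarantee in [Bindschaedler *et al.*, 2017], whose factor is $e^{\epsilon_0}(1+\gamma/t)$ and whose additive term is $e^{-\epsilon_0(k-t)}$. Our attack does not contradict that guarantee. Theorem 2 of [Huai *et al.*, 2019] states a weighted version for the whole release, with no dependence on $m$, although its proof treats one trial. Section 5 shows that the statement for the whole release can fail at polynomial $m$, even against an outsider.

**Remark 2.** The constants are not optimized, and those coming from Lemma 1 are very large. The separations are asymptotic and give no numerical advice for small releases. Also, Theorem 2 relies on the adversary's uncertainty about the crowd. It does not say that the Plain sampler is differentially private.

## 5 Examples

**Setting.** Fix $\gamma$ and a privacy level $(\epsilon,\delta)$ allowed by Assumption 1. Let $\kappa=n^\beta$ with $0<\beta<1$, and let $n\to\infty$. Then $\Lambda=\Theta(\kappa^2)$ for $\beta\le1/2$ and $\Lambda=\Theta(n\ln n)$ for $\beta>1/2$. The usual KDE bandwidth, of order $n^{-1/5}$ times the range of the data, corresponds to $\beta=4/5$.

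**Test parameters.** In the *fixed* setting, $k$ and $\epsilon_0$ are constants. In the *strict* setting,
$$\epsilon_0=(\ln n)^{3/2}/\kappa,\qquad t=\lceil5\ln n/\epsilon_0\rceil,\qquad k=2t.$$
The single-trial guarantee then has privacy loss $O((\ln n)^{3/2}/\kappa)$ and additive term at most $n^{-5}$. Yet all three terms in Theorem 3(a) are $O(\ln n)$.

| Sampler | $\beta\le1/2$ | $\beta=4/5$ | Source |
|---|---|---|---|
| Plain | $\Theta(\kappa^2)$ | $\Theta(n\ln n)$ | Theorem 2 |
| PrisCrowd, fixed | $\Theta(\kappa^{2/3})$ | $\Theta(n^{8/15})$ | Theorems 3 and 4 |
| PrisCrowd, strict | $O(\ln n)$ | $O(\ln n)$ | Theorem 3 |
| Smooth, fixed or strict | $\Omega(\kappa^2)$ | $\Omega(n\ln n)$ | Theorem 5 |

Table 1: The order of $\ln m^*$ under Assumption 1, with equal weights

**Comparison.** In Table 1, adding the test lowers the breaking size. Tightening its parameters, which improves the single-trial guarantee, lowers the breaking size further, to a polynomial. The Smooth sampler suffers neither loss.

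## 6 Related Work

The test is due to [Bindschaedler *et al.*, 2017], and its use with a weighted KDE to [Huai *et al.*, 2019]. Limits on release size have been studied for smoothed histograms [Wasserman and Zhou, 2010], generative adversarial networks [Lin *et al.*, 2021] and private sampling [Raskhodnikova *et al.*, 2021; Cheu and Nayak, 2024]. The closest notion to our breaking size is the release capacity of [Min and Shen, 2026]. They find capacity of order $n^2$ for certain generators trained by noisy gradient descent, with the other records held fixed. In our setting the other records are hidden, and they supply the noise.

Privacy that comes from the randomness of the data was developed in [Duan, 2009; Bhaskar *et al.*, 2011; Bassily *et al.*, 2013], with results for statistics such as sums and histograms. We know of no earlier result that permits a number of exact moments proportional to $n$. Attacks that exploit privacy filters have been demonstrated on learning systems [Debenedetti *et al.*, 2024] and on synthetic data protected by similarity metrics [Ganev and De Cristofaro, 2025]. Our separation uses only the released samples, and includes a proof that no attack on the unfiltered sampler does as well.

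Three ideas in the proofs are borrowed. Gaussian mixtures with matching moments are known to be close; see [Wu and Yang, 2020]. Shifting a polynomial by a constant to match power sums is classical, and was used for lower bounds in [Acharya *et al.*, 2015]. Our amplification step is a Bernoulli-part decomposition [McDonald, 1979], used like the clones of [Feldman *et al.*, 2021] to reach the binomial mechanism [Dwork *et al.*, 2006a]. The new step is to control the effect of the polynomial shift on the law of a random point set, uniformly in the degree.

## 7 Conclusions

For a uniform crowd with equal weights and a Gaussian kernel, we bounded the number of synthetic claims that can be released before an outsider can detect a central user. With fixed parameters and $\kappa=n^\beta$, the bounds are tight up to constants in the exponent, with and without the test of PrisCrowd. The test lowers this number, and a smooth count avoids the loss. Privacy guarantees for learned weights and for claims in higher dimensions remain open.

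## A Proof of Theorem 1

Part (a) follows from Lemmas 1–3, and part (b) from Lemma 4.

We use three standard facts about a Poisson process $\Pi$ with intensity $\lambda$ of finite mass $\mu$ [Last and Penrose, 2017].

- On increasing $K$-tuples, it has density $e^{-\mu}\prod_{t\in\Pi}\lambda(t)$.
- For $g\ge0$ with $\int g\lambda<\infty$, we have $\mathbb E\prod_{t\in\Pi}g(t)=\exp\int(g-1)\lambda$.
- For $h\ge0$, the Mecke formula gives $\mathbb E\sum_{t\in\Pi}h(t,\Pi\setminus\{t\})=\int\mathbb Eh(t,\Pi)\lambda(t)\,dt$.

Fix $r\ge1$ and put $R=10r$. Let $\Pi$ be the Poisson process on $[-R,R]$ with intensity
$$\lambda(t)=1+\min\{1,|t|^{-1/4}\}\in[1,2].$$
Put $K=|\Pi|$ and
$$P(z)=\prod_{t\in\Pi}(1-z/t),\qquad Q(z)=zP(z).$$
Almost surely $Q$ has $K+1$ simple real roots $z_0<\dots<z_K$. Each *gap* $(z_{j-1},z_j)$ contains exactly one critical point $\xi_j$, and $|Q|$ attains its maximum over the gap there.

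**Lemma 1.** There is an absolute constant $A\ge1$ such that, with probability at least $1/2$,
$$K\ge r,\qquad |Q(\pm R)|\ge\frac1A,\qquad \sum_{j=1}^K\frac1{|Q(\xi_j)|}\le A.\tag{3}$$

*Proof.* **The mean of $\ln|P|$.** For $0<|z|\le R$, put
$$U(z)=\int_{-R}^R\ln|1-z/t|\,\lambda(t)\,dt=\int_0^R\ln|1-z^2/t^2|\,\lambda(t)\,dt.$$
Consider
$$G(u)=\int_0^u\ln|1-t^{-2}|\,dt=(u+1)\ln(u+1)+(u-1)\ln|u-1|-2u\ln u.$$
This function increases up to $1/\sqrt2$, decreases afterwards, and vanishes at $0$ and at infinity. Hence $G\ge0$. Its values at $1/2$ and $1$ exceed $1$, so $G\ge1$ on $[1/2,1]$. Integration by parts gives
$$U(z)=|z|\,G(R/|z|)\,\lambda(R)+\frac{|z|}4\int_1^RG(t/|z|)\,t^{-5/4}\,dt\ \ge0.$$
For $|z|\ge2$, keeping only $t\in[|z|/2,|z|]$ yields $U(z)\ge|z|^{3/4}/8$.

**The lower tail.** Let $0<\theta\le1/2$. Apply the inequality $e^{-u}-1\le-u+\frac12u^2\max\{1,e^{-u}\}$ with $u=\theta\ln|1-z/t|$. The product formula gives
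$$\mathbb E|P(z)|^{-\theta}\le\exp\big(-\theta U(z)+C_1\theta^2|z|\big),$$
where
$$C_1=\int_{\mathbb R}\ln^2|1-1/u|\,\max\{1,|1-1/u|^{-1/2}\}\,du<\infty.$$

Write $v(z)=1+z^2$. For $0<\eta<1$, define $\mathcal L=\{z\in[-R,R]:|Q(z)|<\eta v(z)\}$. Markov's inequality gives
$$\Pr\{z\in\mathcal L\}\le(\eta v(z)/|z|)^\theta\,\mathbb E|P(z)|^{-\theta}.$$
Take $\theta=1/2$ for $|z|<2$, and $\theta=1/(2\sqrt{|z|})$ otherwise. Then, with an absolute constant $C_2$,
$$\Pr\{z\in\mathcal L\}\le b_\eta(z):=\begin{cases}C_2(\eta/|z|)^{1/2},&0<|z|<2,\\ C_2\,\eta^{1/(2\sqrt{|z|})}e^{-|z|^{1/4}/16},&|z|\ge2.\end{cases}$$
The function $b_\eta$ does not depend on $R$. As $\eta\to0$, we have $\sup_{|z|\ge2}b_\eta(z)\to0$, and $\int_{\mathbb R}b_\eta v\to0$ by dominated convergence.

**The critical values.** Call the endpoint of a gap that is nearer to $0$ its *inner endpoint*. Each $t\in\Pi$ is the inner endpoint of at most one gap, and $0$ is that of at most two. Each of the following events fails with probability at most $1/10$.

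1. $K\ge r$. This follows from Chebyshev's inequality, since $\mathbb EK\ge20r$.
2. $\sum_{t\in\Pi}1/v(t)\le20\pi$. The mean of this sum is at most $2\pi$.
3. Every gap with inner endpoint $t$ has length at least $1/(200v(t))$. By the Mecke formula, the expected number of violations is at most $(4\pi+4)/200$.
4. $\int_{\mathcal L}v<1/200$.
5. Neither $R$ nor $-R$ lies in $\mathcal L$.

For events 4 and 5, we take $\eta$ to be a sufficiently small absolute constant and use the two limits above.

Suppose that all five events hold. On a gap with inner endpoint $t$ we have $v\ge v(t)$, so the integral of $v$ over the gap is at least $1/200$. The gap therefore contains a point outside $\mathcal L$, and its critical point satisfies $|Q(\xi_j)|\ge\eta v(t)$. Summing over the gaps proves (3) with $A=(2+20\pi)/\eta$. □

For a finite set $S$, let $M(S)=\big(\sum_{t\in S}t^j\big)_{j=0}^r$. Its first coordinate is $|S|$.

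**Lemma 2.** There is an absolute constant $\omega>0$ with the following property. For every $r$, there is a probability law $\nu$ such that the laws of $M(\Pi)$ and $M(\Pi\cup\{0\})$ are both at least $\omega\nu$.

*Proof.* Call $\Pi$ *good* if (3) holds. Draw $\tau$ uniformly from $(0,1/(2A))$, independently of $\Pi$, and set $\xi_0=-R$ and $\xi_{K+1}=R$.

For good $\Pi$, the values $Q(\xi_0),\dots,Q(\xi_{K+1})$ alternate in sign and exceed $\tau$ in absolute value. So $Q-\tau$ has one root $z_i'$ in each interval $(\xi_i,\xi_{i+1})$, for $0\le i\le K$. Let $\Pi'$ be the set of these roots. By Newton's identities, the power sums of order at most $K$ do not depend on the constant coefficient. Since $K\ge r$,
$$M(\Pi')=M(\Pi\cup\{0\}).\tag{4}$$
We now bound the density of $\Pi'$, for each fixed $K$.

**The Jacobian.** Write
$$H(z)=z\prod_{t\in\Pi}(z-t)=z^{K+1}+a_Kz^K+\dots+a_1z=a_1Q(z).$$
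Then $\Pi'$ is the root set of $H+a_0$, where $a_0=-\tau a_1$. It determines $a_0,\dots,a_K$, so the map $\Phi:(\tau,\Pi)\mapsto\Pi'$ is injective.

Let $V(S)$ be the product of the pairwise distances in $S$. The map from the roots of a monic polynomial to its coefficients has absolute Jacobian $V$. Thus $(\tau,\Pi)\mapsto(a_0,\dots,a_K)$ has absolute Jacobian $|a_1|V(\Pi)=V(\Pi\cup\{0\})$, and
$$|\det D\Phi|=V(\Pi\cup\{0\})/V(\Pi').$$
Moreover,
$$V(\Pi\cup\{0\})^2=\prod_i|H'(z_i)|=(K+1)^{K+1}\prod_{j=1}^K|H(\xi_j)|.$$
The same identity holds for $H+a_0$, which has the same critical points. Therefore
$$|\det D\Phi|^{-2}=\prod_{j=1}^K\Big|1-\frac{\tau}{Q(\xi_j)}\Big|\le e^{\tau A}\le e^{1/2},$$
and so $|\det D\Phi|\ge1/2$.

**The intensity.** If $z_i>0$ and $i<K$, then $0<z_i'<z_{i+1}$, which gives $\lambda(z_{i+1})\le\lambda(z_i')$. The negative roots are treated symmetrically. All but at most two points of $\Pi$ are thereby matched to distinct points of $\Pi'$ with no smaller intensity. As $1\le\lambda\le2$,
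$$\prod_{t\in\Pi}\lambda(t)\le4\prod_{t\in\Pi'}\lambda(t).$$

**Conclusion.** Restricted to the good event, $\Pi'$ has density
$$\frac{2A\,e^{-\mu}\prod_{t\in\Pi}\lambda(t)}{|\det D\Phi|}\le16A\,e^{-\mu}\prod_{t\in\Pi'}\lambda(t)$$
on the image of $\Phi$, and density zero elsewhere. So this restricted law is at most $16A$ times the law of $\Pi$. Let $\nu$ be the law of $M(\Pi\cup\{0\})$ given that $\Pi$ is good. By Lemma 1 and (4), the claim holds with $\omega=1/(32A)$. □

**Lemma 3.** Assume the hypotheses of Theorem 1(a). For each $x_0\in\{x,x'\}$, the multiset of claims can be generated together with a random *view* that has the following properties.

1. With probability at most $\delta/20$, the view is a failure symbol.
2. Otherwise the claims are divided into a group $\mathcal G$ within distance $w$ of $x$, a group $\mathcal G'$ within distance $w$ of $x'$, and the remaining *free* claims. The view consists of the free claims and the vector $\mathbf T=(M(\mathcal G-x),M(\mathcal G'-x'))$.
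3. The laws of the view for $x_0=x$ and $x_0=x'$ are $(\epsilon,\delta/4)$-close.

*Proof.* **Generating the crowd.** Let $b=\lceil C_3\ln(1/\delta)/\epsilon^2\rceil$, where $C_3$ is a large absolute constant. For $i\le b$, let $\Pi_i$ and $\Pi_i'$ be independent copies of $\Pi$, scaled by $w/R$ and centered at $x$ and $x'$ respectively. Their total intensity is at most $40rb/w$. For large $C_*$ we have $\kappa w\ge160rb$, so this intensity is at most $np/4$ everywhere.

Add an independent Poisson process that brings the total intensity to exactly $np/4$. The union consists of $N\sim\mathrm{Poisson}(n/4)$ independent draws from $p$. If $N\le n$, add $n-N$ further draws. If $N>n$, declare failure and draw a fresh crowd. In this way the crowd has exactly the right law. Since $n\ge2\kappa w\ge320b$, a Chernoff bound gives failure probability at most $e^{-n/2}\le\delta/20$.

Take $\mathcal G=\bigcup_i\Pi_i$ and $\mathcal G'=\bigcup_i\Pi_i'$. Put the target in $\mathcal G$ if $x_0=x$, and in $\mathcal G'$ otherwise. The vector $\mathbf T$ determines $|\mathcal G|+|\mathcal G'|$. Hence the view, including the failure event, is obtained from $\mathbf T$ by the same randomized procedure in both cases. It suffices to compare the two laws of $\mathbf T$.

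**Extracting fair coins.** Let $B_i=(M(\Pi_i-x),M(\Pi_i'-x'))$. Let $\mathbf e$ and $\mathbf e'$ be the unit vectors of the two counting coordinates. Then $\mathbf T$ equals $\sum_iB_i+\mathbf e$ in one case and $\sum_iB_i+\mathbf e'$ in the other.

By Lemma 2 and independence, the laws of $B_i+\mathbf e$ and $B_i+\mathbf e'$ both dominate $\omega^2\tilde\nu$, where $\tilde\nu$ is the product of two rescaled copies of $\nu$. So the law of $B_i$ dominates $\omega^2$ times the equal mixture of $\tilde\nu$ shifted by $-\mathbf e$ and by $-\mathbf e'$. We may therefore write, independently over $i$,
$$B_i=Y_i-\alpha_i\big(\beta_i\mathbf e+(1-\beta_i)\mathbf e'\big),$$
where $\alpha_i\sim\mathrm{Bernoulli}(\omega^2)$ and $\beta_i$ is a fair coin independent of $(Y_i,\alpha_i)$.

Condition on all the pairs $(Y_i,\alpha_i)$. Put $d=\sum_i\alpha_i$ and $Z=\sum_i\alpha_i\beta_i\sim\mathrm{Bin}(d,1/2)$. The two values of $\mathbf T$ are $F(Z)$ and $F(Z+1)$, where
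$$F(j)=\sum_iY_i+\mathbf e-j\mathbf e-(d-j)\mathbf e'.$$
The ratio $\Pr\{Z=j\}/\Pr\{Z+1=j\}$ equals $(d+1-j)/j$. It lies in $[e^{-\epsilon},e^\epsilon]$ when $|j-(d+1)/2|\le\epsilon(d+1)/5$. If $\epsilon d\ge5$, Hoeffding's inequality shows that each of $Z$ and $Z+1$ leaves this range with probability at most $2e^{-\epsilon^2d/50}$. Finally, $d\ge\omega^2b/2$ except with probability $e^{-\omega^2b/8}$. For large $C_3$, these two errors sum to at most $\delta/4$. □

We will use the following observation, which holds because $\epsilon\le1$ and $1/4+(1+e)/5<1$.

> (∗) If two laws are within total variation distance $\delta/5$ of the respective members of an $(\epsilon,\delta/4)$-close pair, then they are $(\epsilon,\delta)$-close.

*Proof of Theorem 1(a).* Unless it fails, the view determines the first $r$ power sums of all the claims, by the binomial theorem. Apply Lemma 3 and (∗). □

For the converse, put $\Omega=300\pi\sigma$.

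**Lemma 4.** Under Assumption 1, let $g:[-W,W]\to[0,1]$ satisfy $g(0)=1$, $\int g\le\pi/\Omega$, and $g(x')=0$ for some $|x'|\le1$. Suppose that, for all claims in $[-W,W]$, a release allows $\sum_{s=0}^ng(x_s)$ to be estimated within $1/4$ with probability at least $1-\delta$. Then the release is not $(\epsilon,\delta)$-private at $(0,x')$.

*Proof.* Put $L=\ln(1/\delta)>9$, $T=\sum_{s\ge1}g(x_s)$ and $F(t)=\Pr\{T\le t\}$. The estimated sum is $T$ when $x_0=x'$, and $T+1$ when $x_0=0$. Suppose that the release is private. Applying privacy to the event that the estimate is at most $t+1/4$ gives
$$F(t)\le e^\epsilon\big(F(t-\tfrac12)+\delta\big)+2\delta\le e^\epsilon F(t-\tfrac12)+5\delta.$$
Hence
$$F(t)+5\delta/\epsilon\le e^\epsilon\big(F(t-\tfrac12)+5\delta/\epsilon\big).\tag{5}$$

The mean $\mu=\mathbb ET$ is at most $\kappa\pi/\Omega=L/(300\epsilon^2)$. Let $j=\lfloor L/(2\epsilon)\rfloor\ge L/(3\epsilon)$ and $u=j/4$, so that $u^2/(2\mu)\ge L$. The Chernoff bound gives $F(\mu-u)\le\delta$. Since $\operatorname{Var}T\le\mu$, Chebyshev's inequality gives $F(\mu+u)\ge1/2$. Applying (5) $j$ times, we obtain
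$$\tfrac12\le e^{j\epsilon}(\delta+5\delta/\epsilon)\le\sqrt\delta\,(1+5/\epsilon)\le0.06,$$
a contradiction. □

*Proof of Theorem 1(b).* Choose an odd integer $N\in[\Omega W,\Omega W+2]$, and define
$$g(W\sin\theta)=\Big(\frac{\sin N\theta}{N\sin\theta}\Big)^2.\tag{6}$$
Because $N$ is odd, $g$ is a polynomial of degree $2N-2=O(\sigma W)$. On $[-W,W]$ it takes values in $[0,1]$. It equals $1$ at $0$ and vanishes at $W\sin(\pi/N)\le1$. The right side of (6) integrates to $\pi/N$ over $[-\pi/2,\pi/2]$, so $\int_{-W}^Wg\le\pi W/N\le\pi/\Omega$. For $r\ge2N-2$ the power sums determine $\sum_sg(x_s)$, and Lemma 4 applies. □

## B Proof of Theorem 2

The next lemma is also used for Theorems 4 and 5.

**Lemma 5.** Assume the hypotheses of Theorem 1(a), and consider one of the three samplers, with $\int q\ge\chi$ always. Suppose that a function $\hat q$ computed from the view satisfies $\|q-\hat q\|_1\le\zeta$ with probability at least $1-\delta/10$, for both values of $x_0$. Then the release is $(\epsilon,\delta)$-private at $(x,x')$ for $1\le m\le\delta\chi/(10\zeta)$.

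*Proof.* Replace $\hat q$ by its positive part, which does not increase the error. The range of $m$ forces $\zeta<\chi$. When the approximation holds, the densities $q/\int q$ and $\hat q/\int\hat q$ are within total variation distance $\zeta/\chi$. Simulate the release by $m$ draws from the latter density, with an arbitrary output if it is undefined. The simulated law is within $\delta/10+m\zeta/\chi\le\delta/5$ of the true law. The simulation uses only the view, so Lemma 3 and (∗) apply. □

**Part (a).** Let $\mathrm{He}_j$ be the Hermite polynomials. They are orthogonal with respect to $\varphi$, with $\int\mathrm{He}_j^2\varphi=j!$, and
$$\varphi(y-t)=\varphi(y)\sum_{j\ge0}\mathrm{He}_j(y)\,t^j/j!.$$
Suppose that $|t|\le w$ and $r\ge4ew^2$. By the Cauchy–Schwarz inequality, truncating the series after $j=r$ has $L_1$ error at most
$$\sum_{j>r}\frac{w^j}{\sqrt{j!}}\le\sum_{j>r}\Big(\frac{ew^2}r\Big)^{j/2}\le\Big(\frac{ew^2}r\Big)^{r/2}.$$
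Apply this truncation around $x$ to the kernels of $\mathcal G$, and around $x'$ to those of $\mathcal G'$. Keep the kernels of the free claims exact. Since the weights are equal, the resulting function $\hat f$ is determined by the view.

Take $r=\lfloor\sigma w/C_*\rfloor$. Since $1\le w\le\sigma/C$, we have $r\ge\sigma w/(2C_*)$ and $r/(ew^2)\ge(\sigma/w)^{1/2}\ge4$. Unless the view fails,
$$\|f-\hat f\|_1\le\exp\Big(-\frac{\sigma w\ln(\sigma/w)}{8C_*}\Big).\tag{7}$$
Lemma 5 with $\chi=1$ proves (a). The factor $10$ is absorbed because the exponent in (7) is large.

**Part (b), lower bound.** Take $w=\min\{W/4,\sigma/C\}$, where $C\ge4$ is the constant in (a). Then $w\ge1$ and $\bar w/C\le w\le\bar w/2$. For $x,x'\in[-W/4,W/4]$, both windows lie in $[-W/2,W/2]$. Thus (a) gives the lower bound. With this choice of $w$, (7) becomes
$$\|f-\hat f\|_1\le e^{-\Lambda/C}.\tag{8}$$

**Part (b), upper bound.** Let $Z\sim N(0,1)$. It suffices to find $g$ as in Lemma 4 and a function $\psi$ such that, for $|t|\le W$,
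$$\mathbb E\psi(t+Z)=g(t),\qquad\mathbb E\psi(t+Z)^2\le e^{C\Lambda}.$$
Indeed, for a released claim $Y$, the variable $(n+1)\psi(Y)$ is then unbiased for $\sum_sg(x_s)$. The median-of-means estimator reaches accuracy $1/4$ with probability $1-\delta$ from $O(n^2e^{C\Lambda}\ln(1/\delta))$ claims. As $\ln(1/\delta)\le\kappa\le n$, Lemma 4 gives the bound.

*Case $W\ge\sigma$.* Take $g(t)=(\sin\Omega t/(\Omega t))^2$. It has integral $\pi/\Omega$ over $\mathbb R$ and vanishes at $\pi/\Omega\le1$. We have $g(t)=\mathbb E\cos(\Xi t)$, where $\Xi$ is the sum of two independent uniform variables on $[-\Omega,\Omega]$. Put $\psi(y)=\mathbb E[e^{\Xi^2/2}\cos(\Xi y)]$. It has the required mean, and $\psi^2\le e^{4\Omega^2}\le e^{C\Lambda}$.

*Case $W<\sigma$.* Take the polynomial (6), of degree $d=O(\sigma W)$. Put $\psi(y)=\mathbb Eg(y+iZ')$ with $Z'\sim N(0,1)$. Since $\mathbb E(z+iZ')^j=\mathrm{He}_j(z)$, Taylor's formula gives
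$$\psi(t+Z)=\sum_{j\le d}g^{(j)}(t)\,\mathrm{He}_j(Z)/j!.$$
Its mean is $g(t)$ and its second moment is $\sum_jg^{(j)}(t)^2/j!$.

By Bernstein's growth inequality, a polynomial of degree $d$ bounded by $1$ on $[-1,1]$ is bounded by $(|u|+\sqrt{|u|^2+1})^d$ at any complex $u$. So $|g|\le5^d$ on the disc of radius $2W$, and Cauchy's estimate gives $|g^{(j)}(t)|\le j!\,5^d/W^j$. The second moment is therefore at most
$$25^d(d+1)\max\{1,d/W^2\}^d\le e^{C\Lambda}.\qquad\square$$

## C Proof of Theorem 3

Let $a\ge2$ be the least index with $\rho_a\ge\max\{1,\ln\gamma,(\epsilon_0\kappa)^{1/3}\}$. Put $\rho=\rho_a$, $\ell=\rho_{a+1}-\rho_a$ and $y_0=x+\rho$. Since $\ell=2\ln\gamma/(\rho_a+\rho_{a+1})$,
$$\rho^2\le(\epsilon_0\kappa)^{2/3}+C,\qquad\frac1{C\rho}\le\ell\le\frac{\ln\gamma}\rho\le1.\tag{9}$$

Let $N_-$ and $N_+$ count the crowd's claims in $\mathcal S_{a-1}(y_0)$ and $\mathcal S_a(y_0)$. Let $G_-$ and $G_+$ be the corresponding sums of $c_s\varphi(y_0-x_s)$. Write $\Delta(j)=pt(j+1)-pt(j)$.

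If $x_0=x$, the target moves from shell $a-1$ to shell $a$ as $y$ increases through $y_0$. Almost surely no other user changes shell there. By (1), the jump of $q$ at $y_0$ is
$$J=\Delta(N_+)G_+-\Delta(N_-)G_-+c_0\varphi(\rho)\big(pt(N_++1)-pt(N_-+1)\big).\tag{10}$$

**Lemma 6.** Let $0<J_0\le1$. Suppose that $|J|\ge J_0$ with probability at least $0.97$ when $x_0=x$. Then the decision rule in Theorem 3 exists with $m\le Cn^6e^{2\epsilon_0k}/J_0^4$.

*Proof.* Put $\chi=\frac12e^{-\epsilon_0k}$ and $u=J_0\chi/(C_4n^3)$, where $C_4=C_4(\gamma)$ is large. Call the data *clean* if no randomly drawn claim $x_s$ has $|y_0-x_s|$ within $u$ of any $\rho_b$ with $b\ge1$. This condition covers the target when its claim is uniform.

Only $O((W+\rho)^2)=O(n^2)$ radii are relevant. Each excludes a set of length at most $4u$, and each random claim has density at most $1$. So the data are clean except with probability $Cn^3u\le0.01$. Also $u<\ell\le\rho_a-\rho_{a-1}$, so a target at $x$ changes shell only once in $[y_0-u,y_0+u]$.

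On clean data, on each half of this interval, $q$ is a combination of shifted Gaussians with nonnegative coefficients of sum at most one. It is therefore $1$-Lipschitz on each half. Its jump at $y_0$ is $J$ when $x_0=x$, and zero when $x_0$ is uniform.

Given the data, let $\Theta$ be the probability that a released claim lies in $[y_0,y_0+u]$, minus the probability that it lies in $[y_0-u,y_0)$. Then $\Theta\int q$ is within $u^2$ of $u$ times the jump. Since $\chi\le\int q\le1$, on clean data we have:

- $|\Theta|\ge J_0u-u^2\ge\frac34J_0u$ if $x_0=x$ and $|J|\ge J_0$;
- $|\Theta|\le u^2/\chi\le\frac14J_0u$ if $x_0$ is uniform.

The rule says "present" when the empirical value of $|\Theta|$ exceeds $J_0u/2$. With $m=\lceil1600/(J_0u)^2\rceil$, Chebyshev's inequality bounds the chance of a sampling error of $J_0u/4$ or more by $0.01$. The total error is at most $0.05$ in either case. □

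**Part (a).** The interval $I=(x-\ell,x]$ lies in $\mathcal S_a(y_0)\cap[-W,W]$. By (9), $\kappa\ell\ge\kappa^{2/3}/C$, which is large under Assumption 1. So $I$ contains a crowd claim with probability at least $0.99$. Since $\mathbb EN_+\le2\kappa\ell$, we also have $N_+\le200\kappa\ell$ with probability at least $0.99$.

On these events, condition on the first user $s\ge1$ whose claim lies in $I$, and on all claims other than $x_s$. This fixes $N_-$ and $N_+$, and leaves $x_s$ uniform on $I$. By (10),
$$J=\text{constant}+\Delta(N_+)\,c_s\,\varphi(y_0-x_s).$$
This is monotone in $x_s$, with slope at least $\Delta(N_+)c_{\min}\rho\varphi(\rho)/\gamma$. As $\rho\ell\ge1/C$, the conditional probability that $|J|<J_0$ is at most
$$\frac{CJ_0}{\Delta(N_+)\,c_{\min}\,\varphi(\rho)}.$$
The Laplace density gives $\Delta(j)\ge\frac{\epsilon_0}2e^{-\epsilon_0(k+j+1)}$. By (9), $\epsilon_0\kappa\ell\le C(\epsilon_0\kappa)^{2/3}$. Hence the conditional probability is at most $0.01$ for
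$$J_0=\epsilon_0c_{\min}\exp\big(-\epsilon_0k-C(\epsilon_0\kappa)^{2/3}-C\big).$$
Lemma 6 now proves (a), because $n\le1/c_{\min}$.

**Part (b).** Here implied constants may depend on $k,\gamma,\epsilon_0,\Gamma$, and limits are taken as $\kappa\to\infty$, uniformly in $W$. We have $\rho\asymp\kappa^{1/3}$. Each of the two shells has a component adjacent to $x$, so it meets $[-W,W]$ in a set of length $\asymp\kappa^{-1/3}$. Thus $N_\pm\asymp\kappa^{2/3}$ with probability $1-o(1)$.

Given such a value of $N_-$, the count $N_+$ is binomial with variance $\asymp\kappa^{2/3}$. Each of its values therefore has probability $O(\kappa^{-1/3})$. It follows that $|N_+-N_-|\ge\kappa^{1/6}$ with probability $1-o(1)$.

On these events $N_\pm\ge k$, and (10) becomes $J=u_+H_+-u_-H_-$, where
$$u_\pm=\tfrac12e^{-\epsilon_0(N_\pm+1-k)},\qquad H_\pm=(e^{\epsilon_0}-1)G_\pm-c_0\varphi(\rho).$$
All weights are $\asymp1/n$, however they were computed. Hence $H_+$ and $H_-$ are both positive and $\asymp\kappa^{2/3}\varphi(\rho)/n$. The numbers $u_+$ and $u_-$ differ by a factor of at least $e^{\epsilon_0\kappa^{1/6}}$, so one of the two terms dominates. For large $\kappa$,
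$$|J|\ge\tfrac12\max\{u_+H_+,u_-H_-\}\ge e^{-O(\kappa^{2/3})}/n.$$
The proof of Lemma 6 does not use how the weights were chosen, so (b) follows.

**The breaking size.** If the release were private at every pair, averaging over $x'$ would give $0.9\le0.1e^\epsilon+\delta$, which is false. Hence $m^*\le m$. □

## D Proof of Theorem 4

We may assume that $\epsilon_0\kappa\ge1$, since otherwise the claimed bound is negative. Put $\rho=(\epsilon_0\kappa)^{1/3}$ and $\mathcal J=[-W/2,W/2]$. Use the view and the function $\hat f$ from (8). Both windows lie in $\mathcal J$, so every claim outside $\mathcal J$ is free.

**A modified test.** Define $\bar q$ as in (1), but with acceptance probability $1$ for every shell that meets $\mathcal J$. The difference $f-\bar q$ involves only claims outside $\mathcal J$, so it is determined by the view. Hence so is $\hat q=\hat f-(f-\bar q)$. By (8), $\|\hat q-\bar q\|_1\le e^{-\Lambda/C}$ unless the view fails.

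**Inner shells are well populated.** Every shell with $\rho_a\le\rho$ has width at least $\ell:=1/(C\rho)\le1$. If such a shell meets $\mathcal J$, it contains an interval of length $\ell$ inside $[-W,W]$.

Tile $[-W,W]$ by cells of equal length between $\ell/4$ and $\ell/3$. Every such interval contains a cell. By the Chernoff bound, all cells hold at least $\kappa\ell/8$ claims, except with probability
$$(8W/\ell)\,e^{-\kappa\ell/32}\le\delta/20.$$
The last inequality uses $\kappa\ell\ge\kappa^{2/3}/C$ and the hypothesis of the theorem.

**Comparing the two tests.** We have $\bar q\ge q$. The integral of $\bar q-q$ is the probability that a trial is rejected while its seed's shell meets $\mathcal J$. On the event above, either the candidate is farther than $\rho$ from its seed, or that shell holds at least $\kappa\ell/8$ claims. Since $1-pt(j)\le e^{-\epsilon_0(j-k)}$,
$$\|\bar q-q\|_1\le2e^{-\rho^2/2}+e^{\epsilon_0k-\epsilon_0\kappa\ell/8}.$$
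Thus, with probability at least $1-\delta/10$,
$$\|q-\hat q\|_1\le4\exp\big(\epsilon_0k-\min\{\Lambda,(\epsilon_0\kappa)^{2/3}\}/C\big).$$
Lemma 5 with $\chi=\frac12e^{-\epsilon_0k}$ completes the proof. □

## E Proof of Theorem 5

With equal weights, $D=\sqrt{2\pi}(n+1)f$.

**Part (a).** Changing one claim changes $D(y)$ by at most $1$, and $pt(j+1)\le e^{\epsilon_0}pt(j)$ for all real $j$. So (2) gives $q(y)\le e^{\epsilon_0}(1+1/t)q'(y)$ wherever $D(y)\ge t+1$. Elsewhere $q(y)\le f(y)\,pt(t+1)$, and this has total mass at most $pt(t+1)=\frac12e^{-\epsilon_0(k-t-1)}$.

**Part (b).** We have $q=\Psi(f)$, where $\Psi(u)=u\,pt(\sqrt{2\pi}(n+1)u)$. The values of $f$ lie in $[0,1/\sqrt{2\pi}]$. On this interval,
$$0\le\Psi'\le1+(n+1)\epsilon_0/2\le2n.$$
Clip the function $\hat f$ from (8) to this interval, and put $\hat q=\Psi(\hat f)$. Unless the view fails, $\|q-\hat q\|_1\le2ne^{-\Lambda/C}$. Lemma 5 with $\chi=\frac12e^{-\epsilon_0k}$ gives the claim. □
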